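# On the Choice of Scaling in a Mehrotra-Type Algorithm for Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koulaei and Terlaky carried the feasible, safeguarded Mehrotra-type algorithm of Salahi, Peng and Terlaky over to semidefinite optimization by means of the Nesterov–Todd (NT) scaling. We ask which scaling reproduces the behavior of the linear case. The matrix inequality behind their safeguard characterizes NT within the commutative class. Nevertheless, we prove an $\mathcal O(n^2L)$ iteration bound for every scaling in that class, where $L=\log(X^0\bullet S^0/\epsilon)$.

Next, let the second order term be multiplied by $\alpha_a^q$, where $\alpha_a$ is the predictor step size and $q\ge0$, and use the power scaling with a fixed parameter $\theta\in[0,1]$. The worst-case size of a safeguard step then has exact order $n^{-e}$, where $e=\max\{1,\,2-q\max(\theta,1-\theta)\}$. With an acceptance threshold of at least this order, the algorithm stops after $\mathcal O(n^eL)$ iterations. For the usual damping $q=1$, the HKM direction attains the $\mathcal O(nL)$ bound of linear optimization, while an NT step can be as short as order $n^{-3/2}$. The sharpness statements concern single steps.

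**Keywords:** Semidefinite optimization, Mehrotra-type algorithm, HKM direction, NT direction, polynomial complexity.

## 1 Introduction

Most interior point codes for linear optimization (LO) and semidefinite optimization (SDO) use a form of Mehrotra's predictor-corrector algorithm [6]. For LO, Salahi, Peng and Terlaky [12] added a safeguard to a feasible variant that works in the negative infinity neighborhood. They proved an $\mathcal O(n^2L)$ iteration bound, and reduced it to $\mathcal O(nL)$ by multiplying the second order term by the predictor step size $\alpha_a$.

In SDO one must also choose a scaling matrix to symmetrize the complementarity equation [16]. The common choices lead to the NT direction [10] and the HKM direction [2, 3, 7], both of which are implemented with Mehrotra's corrector in SDPT3 [13]. They belong to the commutative class of Monteiro and Zhang [8], and to the power class of Muramatsu [9].

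Wide neighborhood theory has favored NT. The long-step bounds in [8] contain a condition number that depends on the scaling; they are $\mathcal O(nL)$ for NT and $\mathcal O(n^{3/2}L)$ for HKM. The same gap appears for methods that combine predictor and corrector differently from [12]. The feasible-start bounds are $\mathcal O(n^{3/4}L)$ and $\mathcal O(n^{5/4}L)$ in [15], and $\mathcal O(\sqrt nL)$ and $\mathcal O(nL)$ in [11], where another neighborhood is used. Further $\mathcal O(nL)$ bounds for NT are known for a second order variant with a modified predictor step size [5] and for an arc-search method [14].

The closest work is that of Koulaei and Terlaky [4], who extended the algorithm of [12] itself. They chose NT, for which the predictor direction satisfies
$$H_P(\Delta X^a\Delta S^a)\preceq\tfrac14H_P(XS),\tag{1}$$
and they stated both LO bounds for SDO.

This paper asks whether the safeguard needs the NT scaling, and whether NT is the best scaling for it. Both answers are negative. Inequality (1) fails for all other commutative scalings, but an identity can take its place, and this gives the $\mathcal O(n^2L)$ bound on the whole class. For the power scalings with parameter in $[0,1]$ and the damping factor $\alpha_a^q$, we then find the exact order $n^{-e}$ of the worst safeguard step. Some values of $e$ are as follows.

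| Scaling | $q=0$ | $q=1$ | $q=2$ |
|---|---|---|---|
| HKM and dual HKM | $2$ | $1$ | $1$ |
| NT | $2$ | $3/2$ | $1$ |

Thus the damped algorithm of [4] has the $\mathcal O(nL)$ bound once NT is replaced by HKM. With NT, the step size bound $3\gamma/(8n)$ in [4, Theorem 4.5] is false for large $n$, and the damping must be strengthened to $\alpha_a^2$ to recover that order. To our knowledge, this is the first published analysis of a wide neighborhood algorithm in which the worst-case HKM step has a larger order than the worst-case NT step.

Section 2 states the problem and the algorithm. Section 3 treats arbitrary commutative scalings, and Section 4 treats the power class. Section 5 shows that the step size bounds are attained, and Section 6 concludes. Three standard facts are collected in the Appendix.

We use the following notation:

- $\mathcal S^n$: the real symmetric $n\times n$ matrices, with $Y\bullet Z=\operatorname{Tr}(YZ)$;
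- $\|\cdot\|$ and $\|\cdot\|_F$: the spectral and Frobenius norms;
- $H(Z)=\frac12(Z+Z^T)$ and $H_P(Z)=H(PZP^{-1})$;
- $Y\circ Z=\frac12(YZ+ZY)$, while $Y*Z$ is the entrywise product;
- $a\lesssim b$: $a\le cb$ for a constant $c$ depending only on the parameters $\gamma,\theta,q$ introduced below. We write $a\asymp b$ if also $b\lesssim a$. Constants in $\mathcal O(\cdot)$ have the same dependence.

## 2 The SDO problem and preliminaries

### 2.1 The problem and the scalings

We consider the primal-dual pair
$$\min\{C\bullet X: A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\qquad
\max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},$$
where $C\in\mathcal S^n$ and $A_1,\dots,A_m\in\mathcal S^n$ are linearly independent. Let $\mathcal F$ be the set of feasible triples $(X,y,S)$, and let $\mu_g=X\bullet S/n$. For $\gamma\in(0,\frac12)$ put
$$\mathcal N_\infty^-(\gamma)=\{(X,y,S)\in\mathcal F:\lambda_{\min}(XS)\ge\gamma\mu_g\}.$$
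Points of this set with $\mu_g>0$ satisfy $X,S\succ0$. We assume that such a point $(X^0,y^0,S^0)$ is given and that $L=\log(X^0\bullet S^0/\epsilon)\ge1$.

The commutative class $\mathcal P(X,S)$ consists of all $P\succ0$ for which $PXP$ and $P^{-1}SP^{-1}$ commute. It contains the power scalings
$$P_\theta=\big(S^{1/2}(S^{1/2}XS^{1/2})^{\theta-1}S^{1/2}\big)^{1/2},\qquad 0\le\theta\le1.$$
Indeed, up to a common orthogonal similarity, the two scaled matrices are $(S^{1/2}XS^{1/2})^\theta$ and $(S^{1/2}XS^{1/2})^{1-\theta}$. The values $\theta=1,\frac12,0$ give the HKM, NT and dual HKM directions. We write
$$\vartheta=\max\{\theta,1-\theta\},\qquad e=\max\{1,\,2-q\vartheta\}.\tag{2}$$

### 2.2 The search directions and the algorithm

For $P\in\mathcal P(X,S)$ and $R\in\mathcal S^n$, the system
$$A_i\bullet\Delta X=0\ \ (i=1,\dots,m),\qquad \sum_{i=1}^m\Delta y_iA_i+\Delta S=0,\qquad H_P(X\Delta S+\Delta XS)=R\tag{3}$$
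has a unique solution [8], and $\Delta X\bullet\Delta S=0$. The predictor $(\Delta X^a,\Delta y^a,\Delta S^a)$ corresponds to $R=-H_P(XS)$. Its maximum feasible step size is $\alpha_a\in(0,1]$. The corrector corresponds to
$$R=\sigma\mu_gI-H_P(XS)-\beta H_P(\Delta X^a\Delta S^a),\qquad\beta=\alpha_a^q.\tag{4}$$
Let $(X(\alpha),y(\alpha),S(\alpha))$ be the point reached by a step $\alpha$ along the corrector. Taking traces gives
$$\mu_g(\alpha)=(1-\alpha+\alpha\sigma)\mu_g.\tag{5}$$
Let $\alpha_c$ be the largest $\alpha\in[0,1]$ for which this point is in $\mathcal N_\infty^-(\gamma)$. Our proofs also apply if the whole segment is required to stay in the neighborhood.

**Algorithm 1**

> **input:** $\gamma\in(0,\frac12)$, $q\ge0$, a threshold $\bar\alpha\in(0,1]$, $\epsilon>0$, and $(X^0,y^0,S^0)\in\mathcal N_\infty^-(\gamma)$.
>
> **while** $X\bullet S\ge\epsilon$ **do**
> 1. Choose $P\in\mathcal P(X,S)$. Compute the predictor and $\alpha_a$.
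> 2. If $\alpha_a\ge0.1$, compute the corrector and $\alpha_c$ for $\sigma=(1-\alpha_a)^3$.
> 3. (*Safeguard step.*) If $\alpha_a<0.1$ or $\alpha_c<\bar\alpha$, compute them for $\sigma=\gamma/(1-\gamma)$.
> 4. Move to $(X(\alpha_c),y(\alpha_c),S(\alpha_c))$.

The two algorithms in [4] use $P=P_{1/2}$, with $(q,\bar\alpha)=(0,\frac{2\gamma^2}{3n^2})$ and $(q,\bar\alpha)=(1,\frac{3\gamma}{8n})$.

## 3 Complexity analysis for the commutative class

Fix one iteration. Apply $Z\mapsto PZP$ to the primal matrices and $Z\mapsto P^{-1}ZP^{-1}$ to the dual ones, pass to a common eigenbasis, and divide both by $\sqrt{\mu_g}$. These changes preserve $\alpha_a$ and $\alpha_c$. We may therefore assume in Sections 3 and 4 that $P=I$, $\mu_g=1$, and
$$X=\operatorname{diag}(x_i),\quad S=\operatorname{diag}(s_i),\quad\Lambda=XS=\operatorname{diag}(\lambda_i),\quad\lambda_i\ge\gamma,\quad\sum_i\lambda_i=n.$$
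Put
$$V=\Lambda^{1/2},\qquad U=\sqrt\gamma\,V^{-1}=\operatorname{diag}(u_i),\qquad W=I-U^2=\operatorname{diag}(w_i).$$
The matrix $W$ satisfies $0\preceq W\preceq I$ and measures the slack in the neighborhood constraint. Define
$$h_{ij}=\tfrac14(x_i+x_j)(s_i+s_j),\qquad\|Z\|_h^2=\sum_{i,j}\frac{Z_{ij}^2}{h_{ij}}.$$
Since $h_{ij}\ge\gamma$ and $4h_{ij}\ge x_is_j$, every square matrix $Z$ satisfies
$$\|H(Z)\|_h\le\|Z\|_h\le\min\{\gamma^{-1/2}\|Z\|_F,\ 2\|X^{-1/2}ZS^{-1/2}\|_F\}.\tag{6}$$
We also use the numbers
$$\rho_{ij}=\frac{\gamma(x_i+x_j)}{x_ix_j(s_i+s_j)}=\frac{u_i^2s_i+u_j^2s_j}{s_i+s_j}\in[\,1-\max\{w_i,w_j\},\ 1\,].\tag{7}$$
The same bounds hold with $x$ and $s$ exchanged.

Write the predictor as
$$\Delta X^a=-\tfrac12X+\Phi,\qquad\Delta S^a=-\tfrac12S-\Psi.$$
Its complementarity equation reads $S\circ\Phi=X\circ\Psi$. Hence, for a unique $K\in\mathcal S^n$,
$$\Phi=X\circ K,\qquad\Psi=S\circ K,\qquad\Delta X^a\circ\Delta S^a=\tfrac14\Lambda-M,\quad\text{where }M=\Phi\circ\Psi.$$
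Orthogonality gives
$$\operatorname{Tr}M=\sum_{i,j}h_{ij}K_{ij}^2=\frac n4.\tag{8}$$
The corrector equation becomes
$$S\circ\Delta X+X\circ\Delta S=R_0+\beta M,\qquad R_0=\sigma I-(1+\tfrac\beta4)\Lambda.\tag{9}$$

Inequality (1) says that $M\succeq0$. We first observe that this property is special to NT.

**Proposition 3.1.** *Fix $X,S\succ0$ and $P\in\mathcal P(X,S)$. Then (1) holds for every problem for which $X$ and $S$ are feasible if and only if $P$ is a multiple of $P_{1/2}$.*

*Proof.* After scaling, the condition on $P$ means that $X=cS$ for some $c>0$. In that case $M=c\Psi^2\succeq0$.

Otherwise we may assume $x_1s_2\ne x_2s_1$. Let $K$ have entries $K_{11}=1$, $K_{12}=K_{21}=\varepsilon$ and zeros elsewhere. The leading $2\times2$ minor of $M$ is
$$\varepsilon^4h_{12}^2-\tfrac1{16}\varepsilon^2(x_1s_2-x_2s_1)^2,$$
which is negative for small $\varepsilon>0$. Rescale $K$ to satisfy (8). It then gives the predictor of the problem with the single constraint matrix $A_1=\frac12S+\Psi$, with $b_1=A_1\bullet X$ and $C=S$. $\square$

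Introduce the normalized matrices
$$\tilde\Phi=X^{-1/2}\Phi X^{-1/2},\quad\tilde\Psi=S^{-1/2}\Psi S^{-1/2},\quad D_X=X^{-1/2}\Delta XX^{-1/2},\quad D_S=S^{-1/2}\Delta SS^{-1/2},$$
and the quantities
$$\eta=\|\tilde\Psi\|\,\|\tilde\Psi\|_F,\qquad\delta=\max\{\|M\|_h,\ \sqrt\gamma\,\eta\}.$$
The step size will be bounded in terms of $\delta$. The last part of the next lemma starts from the usual orthogonality identity of [8].

**Lemma 3.2.** *We have $\|\tilde\Phi\|_F^2\le n/(4\gamma)$, $\|\tilde\Psi\|_F^2\le n/(4\gamma)$ and $\delta\le n/\sqrt\gamma$. If $\sigma=\gamma/(1-\gamma)$, then*
$$\|D_X\|_F^2+\|D_S\|_F^2\le(2\sqrt n+\beta\delta)^2/\gamma.$$

*Proof.* Since $\tilde\Phi_{ij}^2=\rho_{ij}h_{ij}K_{ij}^2/\gamma$, the first bound follows from (7) and (8). The second is symmetric, and it gives $\eta\le n/(4\gamma)$.

Let $J=X^{1/2}KS^{1/2}$. Equation (8) says that $\|J\|_F^2+\|VK\|_F^2=n/2$. Comparing the entries $(i,j)$ and $(j,i)$ in pairs gives
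$$\|X^{-1/2}KX^{1/2}\|_F\le\sqrt2\,\|\tilde\Phi\|_F,\qquad\|S^{1/2}KS^{-1/2}\|_F\le\sqrt2\,\|\tilde\Psi\|_F.\tag{10}$$
Now apply (6) to $\Phi\Psi=\frac12XK\Psi+\frac14KXKS+\frac14K\Lambda K$. This yields
$$\|M\|_h\le\|J\tilde\Psi\|_F+\tfrac12\|X^{-1/2}KX^{1/2}J\|_F+\frac{\|VK\|_F^2}{4\sqrt\gamma}
\le\Big(\frac1{2\sqrt2}+\frac14+\frac18\Big)\frac n{\sqrt\gamma}.$$
Hence $\delta\le n/\sqrt\gamma$.

Finally, square the entries of (9), divide by $h_{ij}$ and sum. Using $\Delta X\bullet\Delta S=0$ and (7), we get
$$\|R_0+\beta M\|_h^2=\sum_{i,j}\Big(\frac{s_i+s_j}{x_i+x_j}\Delta X_{ij}^2+\frac{x_i+x_j}{s_i+s_j}\Delta S_{ij}^2\Big)\ge\gamma\big(\|D_X\|_F^2+\|D_S\|_F^2\big).$$
It remains to note that $\|R_0\|_h^2\le n\sigma^2/\gamma+\frac{25}{16}n\le4n$. $\square$

The following lemma replaces (1). It splits $M$ into positive semidefinite contributions to the primal and dual directions, and an error that the slack $W$ can absorb. Let
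$$f_{ij}=\tfrac12(s_i+s_j)\sqrt{x_ix_j},\qquad g_{ij}=\tfrac12(x_i+x_j)\sqrt{s_is_j},$$
so that the left-hand side of (9) equals $f*D_X+g*D_S$.

**Lemma 3.3.** *There are $Q\succeq0$ and $Y_0\in\mathcal S^n$ with $\|Y_0\|_F\le\eta$ such that*
$$M=f*Q+g*(\tilde\Psi^2+WY_0+Y_0W).$$

*Proof.* Let $N=\Lambda W=\Lambda-\gamma I\succeq0$. The definitions of $\Phi$ and $\Psi$ give
$$\Phi S-X\Psi=\tfrac12(KN-NK).$$
Multiply on the right by $S^{-1}\Psi$, symmetrize, and expand $\Psi$ in the term $KNS^{-1}\Psi$. The result is
$$M=X\circ(\Psi S^{-1}\Psi)+\tfrac14\big[S\circ(KNS^{-1}K)+KNK\big]-\tfrac12H(NKS^{-1}\Psi).$$

The first term equals $g*\tilde\Psi^2$. Both $KNS^{-1}K$ and $KNK$ are positive semidefinite. By Lemma A.1, the second term therefore equals $S\circ(X^{1/2}QX^{1/2})=f*Q$ for some $Q\succeq0$.

For the third term put $T=S^{1/2}KS^{-1/2}\tilde\Psi$. Then $\|T\|_F\le\sqrt2\,\eta$ by (10), and $KS^{-1}\Psi=S^{-1/2}TS^{1/2}$. Thus the third term is $g*Z$, where
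$$Z_{ij}=-\frac{x_iw_iT_{ij}+x_jw_jT_{ji}}{2(x_i+x_j)}.$$
Set $(Y_0)_{ij}=Z_{ij}/(w_i+w_j)$, with $0/0=0$. Then $Z=WY_0+Y_0W$ and $|(Y_0)_{ij}|\le\frac12\max\{|T_{ij}|,|T_{ji}|\}$. Hence $\|Y_0\|_F\le\|T\|_F/\sqrt2\le\eta$. $\square$

**Theorem 3.4.** *For every $P\in\mathcal P(X,S)$ and every $q\ge0$, the safeguard step satisfies*
$$\alpha_c\ge\frac{\gamma}{50\,(2\sqrt n+\beta\delta)^2}\ge\frac{\gamma^2}{300\,n^2}.$$

*Proof.* Put $\omega=(2\sqrt n+\beta\delta)/\sqrt\gamma$. By Lemma 3.2 and the definition of $\delta$, each of $1$, $\|D_X\|_F$, $\|D_S\|_F$ and $\beta\eta$ is at most $\omega$. Let $0\le\alpha\le1/(50\omega^2)$.

Then $S(\alpha)\succ0$, so it suffices to prove $X(\alpha)\succeq\gamma\mu_g(\alpha)S(\alpha)^{-1}$. This is equivalent to
$$\Gamma:=I+\alpha D_X-\mu_g(\alpha)\,U(I+\alpha D_S)^{-1}U\succeq0.$$
For $|t|\le\frac12$ we have $(1+t)^{-1}\le1-t+2t^2$. Together with (5), this gives
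$$\Gamma\succeq W+\alpha\big[(1-\sigma)U^2+D_X+UD_SU\big]-3\alpha^2\omega^2I.\tag{11}$$

Insert Lemma 3.3 into (9) and multiply entry $(i,j)$ by $u_iu_j/f_{ij}$. Since $u_iu_jg_{ij}/f_{ij}=\rho_{ij}$ and $f_{ii}=\lambda_i$, we obtain
$$UD_XU+\rho*D_S=U^2\Lambda^{-1}R_0+\beta UQU+\beta\rho*(\tilde\Psi^2+WY_0+Y_0W).$$
Consequently
$$D_X+UD_SU=U^2\Lambda^{-1}R_0+\beta(UQU+\tilde\Psi^2)+E,\tag{12}$$
where
$$E_{ij}=(1-u_iu_j)(D_X)_{ij}+(u_iu_j-\rho_{ij})(D_S)_{ij}+\beta(\rho_{ij}-1)(\tilde\Psi^2)_{ij}+\beta\rho_{ij}(w_i+w_j)(Y_0)_{ij}.$$
Both $u_iu_j$ and $\rho_{ij}$ lie in the interval in (7). Therefore $E=WY+YW$ for a symmetric $Y$ with
$$\|Y\|_F\le\|D_X\|_F+\|D_S\|_F+2\beta\eta\le4\omega.$$

Because $\sigma=\gamma/(1-\gamma)$, the $i$th entry of the diagonal matrix $(1-\sigma)U^2+U^2\Lambda^{-1}R_0$ is
$$(1-w_i)\Big(1-\frac\beta4-\frac{w_i}{1-\gamma}\Big)\ge\frac34-3w_i.$$
Substitute (12) into (11), drop the positive semidefinite term, and use $3\alpha\le\frac12$. This gives
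$$\Gamma\succeq\tfrac12W+\alpha(WY+YW)+\big(\tfrac34\alpha-3\alpha^2\omega^2\big)I.$$
Completing the square, we find
$$\tfrac12W+\alpha(WY+YW)=\tfrac12(I+2\alpha Y)W(I+2\alpha Y)-2\alpha^2YWY\succeq-32\alpha^2\omega^2I.$$
Thus $\Gamma\succeq\alpha(\frac34-35\alpha\omega^2)I\succeq0$, which proves the first inequality. The second follows from $2\sqrt n+\beta\delta\le(1+\sqrt2)n/\sqrt\gamma$. $\square$

**Theorem 3.5.** *Let $q\ge0$ and $\bar\alpha\ge2\gamma^2/(3n^2)$. For any choice of $P\in\mathcal P(X,S)$ at each iteration, Algorithm 1 terminates within $\mathcal O(n^2L)$ iterations. The constant depends only on $\gamma$.*

*Proof.* By (5), an iteration multiplies the gap by $1-\alpha_c(1-\sigma)$. If the safeguard is not used, then $\alpha_c\ge\bar\alpha$ and $1-\sigma\ge1-0.9^3$. If it is used, then $1-\sigma=(1-2\gamma)/(1-\gamma)$ and Theorem 3.4 applies. In both cases the factor is at most $1-c/n^2$, where $c>0$ depends only on $\gamma$. $\square$

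## 4 Complexity analysis for the power class

Damping helps only if a large second order term forces a short predictor step. We now measure this effect for $P=P_\theta$, so that $X=\Lambda^\theta$ and $S=\Lambda^{1-\theta}$. The aim is the estimate
$$\delta\lesssim\alpha_a^{-1/\vartheta}\sqrt n.$$

The step size analysis uses only the complementarity equations and orthogonality. These, as well as $\alpha_a$ and $\alpha_c$, are unchanged when the primal and dual matrices are exchanged. The exchange replaces $\theta$ by $1-\theta$, so we assume in the lemmas below that $\frac12\le\theta\le1$.

Put $\kappa=1/\alpha_a\ge1$. Feasibility of the predictor step gives
$$\tilde\Phi\succeq-\kappa I,\qquad\tilde\Psi\preceq\kappa I.\tag{13}$$
These bounds are one-sided. Part of the missing information can be recovered by the interpolation argument familiar from the Heinz inequality.

**Lemma 4.1.** *We have $\|K\|\le\kappa$ and $\|\tilde\Psi\|\le\kappa$. In particular, $\sqrt\gamma\,\eta\le\frac12\kappa\sqrt n$.*

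*Proof.* If $Kp=tp$ with $p\neq0$, then $p^T\Phi p=t\,p^TXp$ and $p^T\Psi p=t\,p^TSp$. So (13) gives $|t|\le\kappa$.

For a real unit vector $p$, the function
$$F(\zeta)=\operatorname{Re}\big(p^T\Lambda^{\zeta/2}K\Lambda^{-\zeta/2}p\big)$$
is bounded and harmonic on the strip $|\operatorname{Re}\zeta|\le\theta$. At $\zeta=\pm\theta+\mathrm it$ it equals $p_t^*\tilde\Phi p_t\ge-\kappa$, where $p_t=\Lambda^{-\mathrm it/2}p$. By Lemma A.3,
$$p^T\tilde\Psi p=F(1-\theta)\ge-\kappa.$$
Together with (13), this gives $\|\tilde\Psi\|\le\kappa$. The bound on $\eta$ follows from Lemma 3.2. $\square$

The lemma gives no upper bound on $\tilde\Phi$. For HKM we avoid needing one by using (13) to define a semi-inner product.

**Lemma 4.2.** *If $\theta=1$, then $\|M\|_h\le\frac52\kappa\sqrt n$.*

*Proof.* Here $S=I$, $X=\Lambda$, and $\|\Lambda\circ Z\|_h=\|VZ\|_F$ for $Z\in\mathcal S^n$. Put
$$B=K/\kappa,\qquad\Omega=\Lambda\circ(I+B),\qquad\nu=\|VB\|_F.$$
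By Lemma 4.1, (13) and (8), we have $\|B\|\le1$, $\Omega\succeq0$ and $\nu=\sqrt n/(2\kappa)$. Let $Y\in\mathcal S^n$ solve $\Lambda\circ Y=B\Lambda B$, and set
$$a=\|VY\|_F,\qquad z=\operatorname{Tr}(\Omega Y^2)^{1/2}.$$
Then $M=\frac12\kappa^2\Lambda\circ(B^2+Y)$, so $\|M\|_h\le\frac12\kappa^2(\nu+a)$. It suffices to show that $a\le9\nu$.

For $j=1,2$ we have $\operatorname{Tr}(\Omega B^{2j})=\operatorname{Tr}(\Lambda(I+B)B^{2j})\le2\nu^2$. Write $B\Lambda=2\Omega-\Lambda(2I+B)$ and apply the Cauchy–Schwarz inequality with the weights $\Omega$ and $\Lambda$. This gives
$$|\operatorname{Tr}(YB\Lambda B^j)|\le\tau:=(2\sqrt2\,z+3a)\nu,\qquad j=1,2.$$
The case $j=1$ says that $a^2\le\tau$. From $Y\Lambda=2B\Lambda B-\Lambda Y$ and the case $j=2$ we get
$$z^2=a^2+\operatorname{Tr}(Y^2\Lambda B)=a^2+2\operatorname{Tr}(YB\Lambda B^2)-\operatorname{Tr}(Y\Lambda YB)\le2a^2+2\tau\le4\tau.$$
Hence $\tau\le(4\sqrt2+3)\nu\sqrt\tau$, and so $a\le\sqrt\tau\le9\nu$. $\square$

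**Lemma 4.3.** *If $\frac12\le\theta<1$, then $\|M\|_h\lesssim\kappa^{1/\theta}\sqrt n$.*

*Proof.* Note that $X^{-1/2}\Phi\Psi S^{-1/2}=\tilde\Phi V\tilde\Psi$. If $\theta=\frac12$, then $\tilde\Phi=\tilde\Psi$. In this case (6) and Lemma 4.1 give $\|M\|_h\le2\kappa^2\|V\|_F=2\kappa^2\sqrt n$.

Let $\frac12<\theta<1$. For $k\in\mathbb Z$ put $I_k=\{i:2^k\le\lambda_i<2^{k+1}\}$, and let $Z_{[k,l]}$ be the submatrix of $Z$ with rows in $I_k$ and columns in $I_l$. Since $\tilde\Phi=H(X^{1/2}KX^{-1/2})$ and $\|K\|\le\kappa$, we have $\|\tilde\Phi_{[k,k]}\|\le2\kappa$. Applying Lemma A.2 to $\tilde\Phi+\kappa I\succeq0$ yields
$$\|\tilde\Phi_{[k,l]}\|\le3\kappa\qquad\text{for all }k,l.\tag{14}$$

Let $r_{ij}=\max\{\lambda_i/\lambda_j,\lambda_j/\lambda_i\}$. On the block $[k,l]$ this number is within a factor $2$ of $2^{|k-l|}$. Moreover,
$$\frac{x_is_j}{4h_{ij}}=\frac{x_i}{x_i+x_j}\cdot\frac{s_j}{s_i+s_j}\le r_{ij}^{\theta-1}.$$
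Using (14) and summing a geometric series in $k$, we get
$$\|M\|_h^2\lesssim\sum_{k,l}2^{(\theta-1)|k-l|}\|(\tilde\Phi V\tilde\Psi)_{[k,l]}\|_F^2
\lesssim\kappa^2\sum_l\Big(\sum_{d\in\mathbb Z}\|(V\tilde\Psi)_{[l+d,l]}\|_F\Big)^2.$$
By Minkowski's inequality,
$$\|M\|_h\lesssim\kappa\sum_{d\in\mathbb Z}z_d,\qquad z_d^2=\sum_l\|(V\tilde\Psi)_{[l+d,l]}\|_F^2.\tag{15}$$

We estimate $z_d$ in two ways. The formulas
$$\tilde\Phi_{ij}=\frac{x_i+x_j}{2\sqrt{x_ix_j}}K_{ij},\qquad\tilde\Psi_{ij}=\frac{s_i+s_j}{2\sqrt{s_is_j}}K_{ij}$$
imply
$$\lambda_i\tilde\Psi_{ij}^2\le2r_{ij}^{1-\theta}h_{ij}K_{ij}^2,\qquad\tilde\Psi_{ij}^2\le4r_{ij}^{1-2\theta}\tilde\Phi_{ij}^2.$$
Combine the first inequality with (8). Combine the second with $\|\tilde\Phi_{[k,l]}\|_F^2\le9\kappa^2|I_k|$ and $\sum_k2^k|I_k|\le n$. The results are
$$z_d\lesssim2^{(1-\theta)|d|/2}\sqrt n,\qquad z_d\lesssim2^{(1-2\theta)|d|/2}\kappa\sqrt n.$$
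Use the first bound when $2^{\theta|d|}\le\kappa^2$ and the second otherwise. Both geometric sums are $\lesssim\kappa^{(1-\theta)/\theta}\sqrt n$, and (15) completes the proof. $\square$

**Theorem 4.4.** *Fix $\theta\in[0,1]$ and $q\ge0$, and let $e$ be given by (2). With $P=P_\theta$, every safeguard step satisfies $\alpha_c\gtrsim n^{-e}$. If $\theta\in\{0,1\}$ and $q=1$, then*
$$\alpha_c\ge\frac{\gamma}{1013\,n}.$$

*Proof.* By symmetry, assume $\theta=\vartheta$. Lemmas 3.2 and 4.1–4.3 give $\delta\lesssim\min\{n,\ \kappa^{1/\theta}\sqrt n\}$. With $p=\min\{1,q\theta\}=2-e$, it follows that
$$\beta\delta\lesssim\kappa^{-q}\,(\kappa^{1/\theta}\sqrt n)^p\,n^{1-p}\le n^{e/2}.$$
Now apply Theorem 3.4. For $\theta=q=1$, Lemmas 4.1 and 4.2 give $\beta\delta\le\frac52\sqrt n$, and $50(\frac92)^2<1013$. $\square$

**Theorem 4.5.** *Fix $\theta\in[0,1]$ and $q\ge0$, and let $\bar\alpha\ge\frac23\gamma^2n^{-e}$. With $P=P_\theta$, Algorithm 1 terminates within $\mathcal O(n^eL)$ iterations. In particular, for $q=1$ and $\bar\alpha=3\gamma/(8n)$, the bound is $\mathcal O(nL)$ with the HKM or dual HKM direction, and $\mathcal O(n^{3/2}L)$ with the NT direction.*

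*Proof.* Repeat the proof of Theorem 3.5, using Theorem 4.4 for the safeguard steps. The stated threshold is admissible because $e\ge1$ and $\frac38\gamma\ge\frac23\gamma^2$. $\square$

## 5 Sharpness of the step size bounds

The example below has two constraints. One of them produces a large second order term by coupling a large and a small eigenvalue of $XS$. The other transfers the resulting correction to an eigenvalue on the boundary of the neighborhood.

**Theorem 5.1.** *Fix $\gamma\in(0,\frac12)$, $\theta\in[0,1]$ and $q\ge0$. For all sufficiently large $n$ there are an SDO problem with $m=2$ and a point of $\mathcal N_\infty^-(\gamma)$ at which Algorithm 1 with $P=P_\theta$ takes a safeguard step of size $\alpha_c\lesssim n^{-e}$.*

*Proof.* Let $k=\lfloor(n-3)/3\rfloor$, and choose disjoint sets $J_0,J_1,J_2\subseteq\{4,\dots,n\}$ of size $k$. Set
$$\lambda_1=k+3-2\gamma,\qquad\lambda_2=\lambda_3=\gamma,\qquad\lambda_i=\tfrac12\quad(i\in J_0\cup J_1),$$
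and $\lambda_i=1$ for all other $i$. Take $X=\Lambda^\theta$, $S=\Lambda^{1-\theta}$ and $y=0$. Then $\mu_g=1$, $\lambda_{\min}(XS)=\gamma$ and $P_\theta=I$. Write $x_0,s_0$ for the common values of $x_i,s_i$ on $J_0$.

Let $a_2=1$, $a_3=-1$, $a_i=k^{-1/2}$ on $J_1$, $a_i=-k^{-1/2}$ on $J_2$, and $a_i=0$ otherwise. Put $A_1=\operatorname{diag}(a_i/x_i)$. Let the nonzero entries of $A_2$ be
$$(A_2)_{ii}=1\quad(i\in J_0),\qquad(A_2)_{12}=(A_2)_{21}=\xi:=\Big(\frac{kx_0}{2s_0}\cdot\frac{s_1+s_2}{x_1+x_2}\Big)^{1/2}.$$
With $b_i=A_i\bullet X$ and $C=S$, the point $(X,y,S)$ belongs to $\mathcal N_\infty^-(\gamma)$.

*The predictor.* Substitution into (3), using $\sum_ia_i=0$, shows that $\Delta S^a=-\frac12s_0A_2$ and that the nonzero entries of $\Delta X^a$ are
$$\Delta X^a_{ii}=-\frac{x_0}2\ \ (i\in J_0),\qquad\Delta X^a_{ii}=-x_i\ \ (i\notin J_0),\qquad\Delta X^a_{12}=\Delta X^a_{21}=\frac{x_1+x_2}{s_1+s_2}\cdot\frac{s_0\xi}2.$$
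In particular, $\Delta X^a_{12}\Delta S^a_{12}=-k/16$. Since $\xi\asymp n^{1-\theta}$,
$$\phi:=\frac{\Delta X^a_{12}}{\sqrt{x_1x_2}}\asymp n^{\theta/2},\qquad\psi:=\frac{|\Delta S^a_{12}|}{\sqrt{s_1s_2}}\asymp n^{(1-\theta)/2}.$$
The leading $2\times2$ blocks determine the maximum feasible step, which is
$$\alpha_a=\min\{(1+\phi)^{-1},\ \psi^{-1}\}\asymp n^{-\vartheta/2}.$$
So for large $n$ the safeguard is used, and $\beta\asymp n^{-q\vartheta/2}$.

*The corrector.* For the indices with $a_i\ne0$, the right-hand side (4) has $R_{ii}=\sigma-\lambda_i$, except that $R_{22}=\sigma-\gamma+\beta k/16$. The corresponding diagonal entries of $A_2$ vanish. With $t=-\Delta y_1$, these indices therefore satisfy
$$x_i\Delta S_{ii}=ta_i,\qquad s_i\Delta X_{ii}=R_{ii}-ta_i.$$
The equation $A_1\bullet\Delta X=0$ now gives
$$t=\frac{\sum_ia_iR_{ii}/\lambda_i}{\sum_ia_i^2/\lambda_i}=\frac{\gamma\sigma\sqrt k+\beta k/16}{2+3\gamma}\asymp n^{e/2}.$$

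The third rows of $R$ and $\Delta S$ vanish off the diagonal, so the same is true of $\Delta X$. Hence $X(\alpha)S(\alpha)$ has the eigenvalue
$$(x_3+\alpha\Delta X_{33})(s_3+\alpha\Delta S_{33})=\gamma+\alpha(\sigma-\gamma)-\frac{\alpha^2}\gamma\,t\,(t+\sigma-\gamma).$$
In the neighborhood, this must be at least $\gamma(1-\alpha+\alpha\sigma)$. Since $\sigma(1-\gamma)=\gamma$ and $\sigma\ge\gamma$, we conclude that $\alpha\le\gamma^2/t^2\lesssim n^{-e}$. $\square$

Theorems 4.4 and 5.1 together determine how much damping each scaling needs.

**Corollary 5.2.** *For fixed $\gamma\in(0,\frac12)$, $\theta\in[0,1]$ and $q\ge0$, the worst-case safeguard step with $P=P_\theta$ has exact order $n^{-e}$. This order is $1/n$ if and only if $q\ge1/\vartheta$. For $q=1$, this happens only for HKM and dual HKM, and NT has the smallest order, $n^{-3/2}$.*

The case $\theta=\frac12$, $q=1$ contradicts [4, Theorem 4.5]. The gap is in the proof of [4, Lemma 4.2], which inserts a lower bound on $\alpha_a$ where an upper bound is needed.

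## 6 Conclusion

The safeguard of Salahi, Peng and Terlaky is valid for every commutative scaling, although inequality (1) singles out NT. The effect of damping does depend on the scaling. Among the power scalings with $\theta\in[0,1]$, only HKM and its dual retain the LO step size under the usual factor $\alpha_a$. The NT direction needs the factor $\alpha_a^2$.

Theorem 5.1 concerns one iteration, so we have not shown that the iteration bounds themselves are attained. We have also not determined the effect of damping for other commutative scalings.

## A Appendix

The first two facts can be found in [1]. The third is the Phragmén–Lindelöf principle for a strip.

**Lemma A.1.** *If $S\succ0$ and $Z\succeq0$, then the unique solution $Y$ of $S\circ Y=Z$ is positive semidefinite.*

**Lemma A.2.** *If $\begin{pmatrix}Z_{11}&Z_{12}\\Z_{12}^T&Z_{22}\end{pmatrix}\succeq0$, then $\|Z_{12}\|^2\le\|Z_{11}\|\,\|Z_{22}\|$.*

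**Lemma A.3.** *Let $F$ be bounded and continuous on a closed vertical strip, and harmonic in its interior. If $F\ge c$ on both boundary lines, then $F\ge c$ on the strip.*
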